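\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\dd{\,{\rm d}}
\def\bS{\bar S}
\def\Cos{{\rm Cos}}
\def\bCos{\overline{\rm Cos}}
\def\Sin{{\rm Sin}}
\def\ep{\varepsilon}

\begin{document}

\title{Stochastic heat equations with memory and irregular reaction terms:\\
a H\"older threshold determined by the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

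\begin{abstract}
We study a semilinear heat equation with memory and additive noise on a smooth
bounded domain, with Dirichlet conditions. The kernel has an order $\delta$. It
equals $1$ if the instantaneous conductivity is positive, lies in $(1,2)$ for
sectorial kernels of fractional type, and equals $2$ for regular Gurtin--Pipkin
kernels, which we treat in dimension one only. Suppose that the linear equation is
solvable in $L^2$ and that the noise acts in the direction of the first
eigenfunction. We prove strong existence and pathwise uniqueness for pointwise
reaction terms that are H\"older continuous of exponent
$\alpha>(\delta-1)/(\delta+1)$. For each $\delta\in(1,2]$, one-dimensional examples
show that this threshold cannot be lowered. A Borel term bounded by a multiple of
the distance to the boundary may be added. If the noise acts in the direction of
the constants, every bounded Borel reaction term is allowed. We give an
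application to optimal control.
\end{abstract}

\begin{center}{\it MSC:} 45D05, 60H15, 60H50, 93E20.\end{center}

\section{Introduction}\label{sec:intr}

The aim of this paper is to determine how irregular the heat supply of a randomly
heated material with memory can be while the temperature remains uniquely
determined. We consider the equation
\begin{equation}\label{eq:main}
\partial_t v(t,x)=\int_{[0,\infty)}\Delta v(t-s,x)\dd k(s)+f(t,x,v(t,x))
+\sqrt Q\,\partial_tW(t,x),\qquad 0<t\le T,
\end{equation}
in a bounded connected open set $\cO\subset\R^d$ with smooth boundary, with $v=0$
on $\partial\cO$ and a given history $v=v_0$ for $t\le0$. The kernel $k$ vanishes
for $t<0$. If $k(t)=k_0+\int_0^tk_1$, the memory term is
$k_0\Delta v(t)+\int_0^\infty k_1(s)\Delta v(t-s)\dd s$.

Confortola and Mastrogiacomo \cite[Theorem 5.3]{CM} obtain a unique mild solution
when $k_0>0$, $k_1$ is $3$-monotone, $f$ is Lipschitz continuous, and $Q$ is
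positive, commutes with $\Delta$ and satisfies a trace condition. We enlarge the
class of kernels and remove the Lipschitz assumption. Our kernels have an order
$\delta\in[1,2]$, with $\delta=2$ allowed only if $d=1$
(Hypothesis \ref{hp:kernel}). Let $e_1$ be the first Dirichlet eigenfunction.
Assume that the linear equation is solvable in $L^2(\cO)$ and that $e_1^\nu$ lies
in the range of $\sqrt Q$ for some $\nu\in[0,1]$. We prove the following.
\begin{enumerate}
\item[$i.$] Equation \eqref{eq:main} has a pathwise unique strong solution if $f$
is the sum of a Lipschitz term, a Borel term bounded by a multiple of $e_1^\nu$,
and a bounded $\alpha$-H\"older term, where $\alpha\in(0,1)$ and
\begin{equation}\label{eq:thr}
\alpha>\frac{\nu\delta-1}{\nu\delta+1}
\end{equation}
(Theorem \ref{thm:main}). The noise may consist of one Brownian motion.
\item[$ii.$] For $\nu=1$, every $\delta\in(1,2]$ and every positive $\alpha$ below
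the threshold, uniqueness fails for some equation on an interval, with $f$
depending on $(t,x)$ (Theorem \ref{thm:sharp}).
\end{enumerate}
The setting of \cite{CM} corresponds to $\delta=\nu=1$. There every positive
H\"older exponent is admissible, and local bounded variation of $k$ replaces all
monotonicity conditions. We do not decide the case of equality in \eqref{eq:thr},
the optimality of \eqref{eq:thr} for $\nu<1$, or the case $\delta=2$, $d\ge2$.

The linear stochastic equation with memory was studied by Cl\'ement and Da Prato
\cite{CD}. The nonlinear results known to us rest on Lipschitz or dissipativity
conditions; see Bonaccorsi, Da Prato and Tubaro \cite{BDT}, and Baeumer, Geissert
and Kov\'acs \cite{BGK} and their references. Without memory, regularization by
noise is well developed. For space-time white noise in $d=1$, Gy\"ongy and Pardoux
\cite{GP} treat measurable reaction terms, and Athreya, Butkovsky, L\^e and Mytnik
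\cite{ABLM} treat distributional ones. For H\"older drifts on a Hilbert space,
which need not act pointwise, see the recent papers \cite{ABOS,ABGS,Thr}. In
\cite{ABOS,ABGS} the linear part generates an analytic semigroup and the noise acts
on every mode. For finite-dimensional Volterra equations, weak well-posedness with
nondegenerate noise is due to Hamaguchi \cite{Ham}. These results do not apply to
\eqref{eq:main}. Its solution operators in general form no semigroup and do not
preserve positivity, and for $\delta=2$ they do not smooth. Moreover, our noise may
be too degenerate to remove $f$ by a change of measure.

Our proof uses dyadic conditioning in time, an idea taken from Davie \cite{Dav} and
from L\^e's stochastic sewing lemma \cite{Le}. As in the critical case of
\cite{ABLM}, a logarithmic loss has to be absorbed. We combine this with the
classical Carleson embedding for martingales \cite{Gar} and with weighted pointwise
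bounds for the resolvent family. These bounds control the layer near $\partial\cO$
in which the noise degenerates.

Section \ref{sec:ass} lists the assumptions and Section \ref{sec:ref} gives the
mild formulation. Section \ref{sec:conv} deals with the resolvent family and the
stochastic convolution. The main theorem is proved in Section \ref{sec:exun} and
the counterexample in Section \ref{sec:sharp}. Section \ref{sec:cont} contains the
application to control.

\subsection{Motivation}
Equation \eqref{eq:main} is the energy balance for the heat flux
$-\int\nabla v(t-s)\dd k(s)$; see \cite{Pr}. Sources that are not Lipschitz arise
from reactions of fractional order and from thermostats, which switch at a given
temperature.

The following heuristic explains \eqref{eq:thr}. In time $t$, heat travels a
distance $t^{\delta/2}$. Within this distance of the boundary the noise has size
$t^{(1+\nu\delta)/2}$. An $\alpha$-H\"older source can separate two solutions by
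$t^{1/(1-\alpha)}$, as in Peano's example. The noise dominates as $t\to0$ exactly
when \eqref{eq:thr} holds. Thus slow propagation shields the boundary layer from
the noise in the interior.

\section{General assumptions}\label{sec:ass}

Let $H=L^2(\cO)$ and let $A=-\Delta$ with Dirichlet conditions, with eigenvalues
$\mu_i$ and orthonormal eigenfunctions $e_i$, $e_1>0$. Put
$\rho(x)={\rm dist}(x,\partial\cO)$. By Hopf's lemma $e_1\asymp\rho$. A hat denotes
the Laplace transform and $*$ the convolution on $[0,t]$. The \emph{resolvent
family} is defined by
\[
S(t)e_i=s_i(t)e_i,\qquad s_i+\mu_i\,k*s_i=1 .
\]

\begin{hypothesis}\label{hp:kernel}
One of the following holds.
\begin{enumerate}
\item[(a)] $\delta=1$: $k$ is right continuous and of locally bounded variation,
and $k_0=k(0)>0$.
\item[(b)] $1<\delta<2$: $k(t)=\int_0^tk_1$ with $k_1$ locally integrable. There
are $\lambda_0>0$, $\omega_0<\pi$ and $C$ such that, for
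${\rm Re}\,\lambda\ge\lambda_0$, the integral $\hat k(\lambda)$ converges
absolutely and
\[
|\arg\hat k(\lambda)|\le\omega_0,\qquad
|\lambda\hat k'(\lambda)|\le C|\hat k(\lambda)|,\qquad
C^{-1}\le|\lambda|^\delta|\hat k(\lambda)|\le C .
\]
\item[(c)] $\delta=2$: $d=1$ and $k(t)=\int_0^tk_1$, with
$k_1\in W^{2,1}_{loc}([0,\infty))$ and $k_1(0)>0$.
\end{enumerate}
\end{hypothesis}

\begin{rem}
Case (a) allows every locally integrable $k_1$, of either sign, as well as discrete
delays. Case (b) includes $k_1(t)=t^{\delta-2}e^{-at}$ and case (c) includes
$k_1(t)=e^{-at}$, for $a\ge0$.
\end{rem}

\begin{hypothesis}\label{hp:noise}
$W$ is a cylindrical Wiener process on $H$, on a basis $(\Omega,\cF,(\cF_t),\PP)$
satisfying the usual conditions. The operator $Q$ is bounded, symmetric and
nonnegative, and
\begin{enumerate}
\item[1.] $\int_0^T\|S(t)\sqrt Q\|_{HS}^2\dd t<\infty$;
\item[2.] $\sigma:=e_1^\nu$ belongs to the range of $\sqrt Q$ for some
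$\nu\in[0,1]$.
\end{enumerate}
\end{hypothesis}

\begin{rem}
Condition 1 is necessary already for $f=0$. It holds if $Q$ has finite trace. In
case (a) it holds if ${\rm Tr}(A^{-1}Q)<\infty$, by \eqref{eq:si} below, and this
is implied by the trace condition of \cite{CM}. Condition 2 holds with $\nu=1$ if
$Qe_1=\lambda_1e_1$ with $\lambda_1>0$. It holds with $\nu=0$ for $Q=I$ and for
nonzero noise that is constant in space.
\end{rem}

\begin{hypothesis}\label{hp:f}
$f=f_0+f_1+f_2$, with Borel functions $f_i:[0,T]\times\cO\times\R\to\R$. For some
$L$ and some $\alpha\in(0,1)$ satisfying \eqref{eq:thr},
\begin{gather*}
|f_0(t,x,0)|\le L,\qquad |f_0(t,x,u)-f_0(t,x,u')|\le L|u-u'|,\\
|f_1(t,x,u)|\le L,\qquad |f_1(t,x,u)-f_1(t,x,u')|\le L|u-u'|^\alpha,\\
|f_2(t,x,u)|\le L\rho(x)^\nu .
\end{gather*}
\end{hypothesis}

\begin{rem}
By mollification, a globally $\alpha$-H\"older function of $u$ is a Lipschitz
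function plus a bounded $\alpha$-H\"older function, so it is covered. The term
$f_2$ may be any bounded Borel function vanishing for $x$ near $\partial\cO$. For
$\nu=0$ it may be any bounded Borel function.
\end{rem}

\section{Statement and reformulation of the equation}\label{sec:ref}

The history is deterministic and enters only through
\[
\phi(t)=S(t)v_0(0)+(S*h)(t),\qquad h(t)=\int_{(t,\infty)}\Delta v_0(t-s)\dd k(s).
\]
All we require is that $\phi\in C([0,T];H)$. We write
$W_S(t)=\int_0^tS(t-s)\sqrt Q\dd W(s)$.

\begin{defn}
A \emph{mild solution} of \eqref{eq:main} is a progressively measurable $H$-valued
process $v$ with paths in $L^2(0,T;H)$ such that, for each $t$, almost surely,
\begin{equation}\label{eq:mild}
v(t)=\phi(t)+W_S(t)+\psi(t),\qquad \psi(t)=\int_0^tS(t-s)f(s,\cdot,v(s))\dd s .
\end{equation}
It is \emph{strong} if it is adapted to the augmented filtration of $W$.
\end{defn}

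\begin{rem}
Let $v_0(0)\in H$. Then $\phi\in C([0,T];H)$ if $h\in L^1(0,T;H)$. In case (a) it
suffices that $h\in L^2(0,T;H^{-1}(\cO))$, by \eqref{eq:si}. This covers the
histories of \cite{CM}, for which $\|v_0(-s)\|_{H_0^1}$ is square integrable with
weight $\varpi(s)=\int_s^\infty k_1$. Indeed, Young's inequality handles $s\le1$.
For $s>1$ use the Cauchy--Schwarz inequality and the bound
$k_1^2\le2|k_1'|\varpi$, which holds for positive decreasing convex $k_1$.
\end{rem}

\section{The stochastic convolution}\label{sec:conv}

\subsection{The resolvent family}
Since $S(t)$ need not be positive, we dominate it by a positive kernel.

\begin{prop}\label{prop:S}
Under Hypothesis \ref{hp:kernel} there is a Borel kernel of positive measures
$\bS(t,x,{\rm d}y)$, $0<t\le T$, such that $|S(t)u|\le\bS(t)|u|$ for $u\in H$, and
\begin{align}
&\bS(t)1\le C,\qquad \|\bS(t)\|_{\mathcal L(H)}\le C,\label{eq:S1}\\
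&\int|x-y|\,\bS(t,x,{\rm d}y)\le Ct^{\delta/2},\label{eq:S2}\\
&\int_0^\tau\bS(t)\rho^{-b}\dd t\le C_b\,\tau(\rho+\tau^{\delta/2})^{-b},
\qquad 0<b<2/\delta,\quad 0<\tau\le T.\label{eq:S3}
\end{align}
In particular, $S$ is bounded and strongly continuous on $H$.
\end{prop}

\begin{proof}
Put $q_t(x,y)=(1\wedge\rho(y)/\sqrt t)\,t^{-d/2}e^{-c|x-y|^2/t}$, where $c>0$ may
decrease from line to line. The Dirichlet heat kernel satisfies $p_t\le Cq_t$ for
$t>0$ \cite{D87,Zh}. In each sector $|\arg z|\le\omega<\pi/2$ it satisfies
$|p_z(x,y)|\le C|z|^{-d/2}e^{-c|x-y|^2/|z|}$ \cite[Theorem 3.4.8]{D89}. Composing
$p_{z-\epsilon|z|}$ with $p_{\epsilon|z|}$, for small $\epsilon$, gives
\begin{equation}\label{eq:pz}
|p_z|\le Cq_{|z|},\qquad|\arg z|\le\omega .
\end{equation}
The kernels $q_t$ are uniformly bounded on $L^2$ and $L^\infty$, and
\begin{equation}\label{eq:q}
\int|x-y|q_t(x,y)\dd y\le C\sqrt t,\qquad
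q_t\rho^{-b}\le C_b(\rho+\sqrt t)^{-b}\quad(0<b<2).
\end{equation}
To see the last bound, flatten the boundary and use $1-b>-1$ to get
$q_t\rho^{-b}\le Ct^{-b/2}$. The region $\rho(y)<\rho(x)/2$ obeys this bound with an
extra factor $e^{-c\rho(x)^2/t}$, and its complement contributes at most
$C\rho(x)^{-b}$.

Only $k|_{[0,T]}$ matters, so in cases (a) and (c) we may modify $k$ after $T$ in
order to take Laplace transforms.

\emph{Case (a).} Write ${\rm d}k=k_0(\delta_0+\mathfrak m)$, where $\delta_0$ is the
Dirac mass and $\mathfrak m$ is a finite signed measure on $(0,\infty)$. Expanding
$\hat s_i=(\lambda+k_0\mu_i+k_0\mu_i\hat{\mathfrak m})^{-1}$ in powers of
$\hat{\mathfrak m}$ gives
\[
S(t)=\sum_{n\ge0}\int_{[0,t)}P_n(t-s)\,\mathfrak m^{*n}({\rm d}s),\qquad
P_n(t)=\frac{t^n}{n!}\frac{{\rm d}^n}{{\rm d}t^n}e^{-k_0tA}.
\]
By \eqref{eq:pz} and Cauchy's formula on $|z-t|=t/2$, the kernel of $P_n(t)$ is
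bounded by $C2^nq_t$. The measure $\mathfrak n=\sum_n2^n|\mathfrak m|^{*n}$ is finite
on $[0,T]$, since $\int e^{-\lambda s}|\mathfrak m|({\rm d}s)<1/2$ for large
$\lambda$. Take $\bS(t)=C\int_{[0,t)}q_{t-s}\,\mathfrak n({\rm d}s)$ and apply
\eqref{eq:q}. Since also $\|P_n(t)e_i\|_H\le2^ne^{-k_0\mu_it/2}$, we obtain
\begin{equation}\label{eq:si}
\int_0^Ts_i(t)^2\dd t\le C/\mu_i .
\end{equation}

\emph{Case (b).} We apply the inversion argument of \cite[Section 3]{Pr} to the
integral kernels. With $z=1/\hat k(\lambda)$ we have
$\hat S(\lambda)=\lambda^{-1}z(z+A)^{-1}$ and
$|{\rm d}z/{\rm d}\lambda|\le C|z/\lambda|$. For $n=1,2$ write
$(z+A)^{-n}=\int s^{n-1}e^{-zs}e^{-sA}\dd s$ along the ray $\arg s=-\frac12\arg z$.
By \eqref{eq:pz}, the kernel of $\hat S'(\lambda)$ is bounded by
$C|\lambda|^{-2}K_\lambda$, where $K_\lambda=\int_0^\infty|z|e^{-c|z|s}q_s\dd s$.
On the line ${\rm Re}\,\lambda=\lambda_0+1/t$ we have
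$tS(t)=-\frac1{2\pi i}\int e^{\lambda t}\hat S'(\lambda)\dd\lambda$. So we take
\[
\bS(t)=\frac Ct\int_{{\rm Re}\,\lambda=\lambda_0+1/t}
|\lambda|^{-2}K_\lambda\,|{\rm d}\lambda| .
\]
The kernels $K_\lambda$ are uniformly bounded on $L^2$ and $L^\infty$, and they
satisfy \eqref{eq:q} with $|\lambda|^{-\delta/2}$ in place of $\sqrt t$. As
$t|\lambda|\ge1$, this gives \eqref{eq:S1} and \eqref{eq:S2}. Moreover
\[
(\rho+|\lambda|^{-\delta/2})^{-b}\le(t|\lambda|)^{b\delta/2}(\rho+t^{\delta/2})^{-b}.
\]
Since $b\delta/2<1$, it follows that $\bS(t)\rho^{-b}\le C(\rho+t^{\delta/2})^{-b}$,
and then \eqref{eq:S3}. The same inversion formula applied to $\hat k$ shows that
$|k(t)|\le Ct^{\delta-1}$.

\emph{Case (c).} We use MacCamy's reduction to a perturbed wave equation. Let
$\cO=(0,l)$ and $c^2=k_1(0)$, and let $r\in W^{1,1}_{loc}$ solve
$c^2r+k_1'*r=k_1'$. Then $\lambda\hat k_1=c^2/(1-\hat r)$, so that
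$(\lambda^2+c^2\mu_i)\hat s_i=\lambda(1-\hat r)+\lambda^2\hat r\hat s_i$. Hence
\[
S=\Cos-r*\Cos+\Cos*{\rm d}r*S,\qquad \Cos(t)=\cos(ct\sqrt A),\quad
{\rm d}r=r(0)\delta_0+r'{\rm d}t .
\]
By d'Alembert's formula, $\Cos(t)$ is dominated by
$\bCos(t)u(x)=\frac12[u^e(x+ct)+u^e(x-ct)]$, where $u^e$ is the even $2l$-periodic
extension of $u$. This operator is a contraction on $L^2$ and on $L^\infty$.
Dominating the Neumann series term by term, we may take $\bS=\bCos+B*\bCos$. Here
$B(t,x,{\rm d}y)$ is a positive kernel, uniformly bounded on $L^2$ and $L^\infty$ and
supported in $|x-y|\le ct$. This proves \eqref{eq:S1} and \eqref{eq:S2}. For $b<1$,
\[
\int_0^\tau\bCos(t)\rho^{-b}(x)\dd t
=\frac1{2c}\int_{x-c\tau}^{x+c\tau}{\rm dist}(y,l\mathbb Z)^{-b}\dd y
\le C\tau(\rho(x)+\tau)^{-b}.
\]
As $\rho+\tau$ changes by a bounded factor over a distance $c\tau$, \eqref{eq:S3}
follows.
\end{proof}

By \eqref{eq:S1}, \eqref{eq:S2} and Jensen's inequality,
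\begin{equation}\label{eq:S4}
\bS(t)(\rho+\tau^{\delta/2})^b\le C(\rho+\tau^{\delta/2})^b,\qquad
0\le b\le1,\quad t\le\tau .
\end{equation}

\begin{lem}\label{lem:sigma}
We have $|S(t)\sigma|\le C(\rho+t^{\delta/2})^\nu$. There is $c_*\in(0,1]$ such that
$S(t)\sigma\ge\sigma/2$ almost everywhere on the set where
$t\le c_*\rho^{2/\delta}$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:S4}. Let $\chi:\R\to[0,1]$ be smooth, equal
to $0$ below $1/4$ and to $1$ above $1/2$. For dyadic $R\le\max e_1$ put
$\sigma_R=\sigma\chi(e_1/R)\in C_c^\infty(\cO)$. Then
$|\Delta\sigma_R|\le CR^{\nu-2}$ and $S(t)\sigma_R-\sigma_R=(k*S)(t)\Delta\sigma_R$.
In all three cases $|k(t)|\le Ct^{\delta-1}$. The function $\sigma-\sigma_R$ is
bounded by $R^\nu$, and its support lies at distance at least $cR$ from
$\{e_1\ge R\}$. So \eqref{eq:S1} and \eqref{eq:S2} give
\[
|S(t)\sigma-\sigma|\le CR^\nu\big(t^\delta R^{-2}+t^{\delta/2}R^{-1}\big)
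\quad\text{on }\{R\le e_1\le2R\}.
\]
On this set $\sigma\asymp R^\nu$ and $\rho\asymp R$, which proves the second claim.
\end{proof}

\subsection{Reduction to one Brownian motion}
By Hypothesis \ref{hp:noise} and the continuity of translations in $L^2$, the
process $W_S$ is Gaussian and mean-square continuous in $H$. Choose a unit vector
$e\in H$ and $a>0$ with $\sqrt Qe=a\sigma$. Put $\beta=\langle W,e\rangle$ and
$W'=W-\beta e$. Let $(\cG_t)$ be the usual augmentation of the filtration generated
by $\cF_t$ and the \emph{whole} path of $W'$. The future increments of $\beta$, the
future increments of $W'$ and $\cF_t$ are independent. Hence $\beta$ is a
$(\cG_t)$-Brownian motion, and \eqref{eq:mild} becomes
\begin{equation}\label{eq:split}
v=\Phi+Z+\psi,\qquad Z(t,x)=a\int_0^t[S(t-s)\sigma](x)\dd\beta(s),
\end{equation}
where $\Phi$ is $\cG_0$-measurable.

\section{Existence and uniqueness}\label{sec:exun}

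\begin{thm}\label{thm:main}
Assume Hypotheses \ref{hp:kernel}, \ref{hp:noise} and \ref{hp:f}, and let
$\phi\in C([0,T];H)$. On every stochastic basis carrying $W$, equation
\eqref{eq:main} has a mild solution, unique up to modification. This solution is
strong and belongs to $C([0,T];L^p(\Omega;H))$ for all $1\le p<\infty$. The joint
law of $(W,v)$ does not depend on the basis.
\end{thm}

Fix the basis, $\phi$, $f_0$, $L$ and $\alpha$. In this section a \emph{solution} is
a mild solution for some drift satisfying Hypothesis \ref{hp:f} with these data.
Constants do not depend on the drift or on the solution. We write $\|\cdot\|_2$ for
the norm of $L^2(\Omega)$ and use jointly measurable versions of conditional
expectations. Pointwise inequalities are meant almost everywhere. By \eqref{eq:S1},
$\bS(t)$ respects null sets.

Iteration, with both bounds in \eqref{eq:S1}, gives a Gronwall principle. For
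$0\le u\in L^2((s,T)\times\cO)$,
\begin{equation}\label{eq:gron}
u(t)\le C+C\int_s^t\bS(t-r)u(r)\dd r\quad\text{for all }t
\qquad\Longrightarrow\qquad u\le C' .
\end{equation}
For Lipschitz drifts, Picard iteration yields a strong solution in
$C([0,T];L^p(\Omega;H))$. Let $v^0$ be this solution for the drift $f_0$. By
\eqref{eq:gron}, every solution satisfies
\begin{equation}\label{eq:apriori}
|v-v^0|\le C .
\end{equation}
By \eqref{eq:mild} it therefore belongs to $C([0,T];L^p(\Omega;H))$.

\subsection{Conditional fluctuations}
Set
\[
D(r,y)=c_*\min\{r,\rho(y)^{2/\delta}\},\qquad
\ep=\min\big\{\tfrac12,\ \alpha,\ 1-\tfrac12(1-\alpha)(1+\nu\delta)\big\}.
\]
By \eqref{eq:thr}, $\ep>0$. We decrease $c_*$ so that $D\le\tau_*$, where
$\tau_*\le1$ is fixed in the next proof. Let $\tau_j=2^{-j}$, and let
$j_0=j_0(r,y)$ be the least $j$ with $\tau_j\le D$. At the point $(r,y)$ and for
$j\ge j_0$ we write
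\[
\bE_j=\bE[\,\cdot\,|\cG_{r-\tau_j}],\qquad \varsigma_j=\rho^\nu\sqrt{\tau_j},\qquad
h_j=\tau_j^{\ep/2}D^{(\ep-1)/2}.
\]
We have $\rho\ge D^{\delta/2}$, $\tau_j\le D\le1$ and
$\alpha-(1-\alpha)\nu\delta\ge2\ep-1$. Consequently
\begin{equation}\label{eq:h}
\sqrt{\tau_j}\,\varsigma_j^{\alpha-1}\le h_j,\qquad
\sum_{j\ge j_0}h_j\le CD^{(\ep-1)/2},\qquad 1+h_j\le2D^{-1/2}.
\end{equation}

\begin{lem}\label{lem:fluct}
For every solution, almost every $(r,y)$ and all $j\ge j_0$, almost surely,
\[
\big(\bE_j|\psi(r,y)-\bE_j\psi(r,y)|^2\big)^{1/2}\le C\varsigma_j\sqrt{\tau_j}\,(1+h_j).
\]
\end{lem}

\begin{proof}
Fix $s$ and $\tau\le1$ with $s+\tau\le T$. Let ${\rm sd}(X)$ be the conditional
standard deviation of $X$ given $\cG_s$. Put $\eta(t,y)={\rm sd}(\psi(t,y))$ and
$\Lambda=(\rho+\tau^{\delta/2})^\nu$. For $t\in[s,s+\tau]$, \eqref{eq:split} and
Lemma \ref{lem:sigma} give ${\rm sd}(v)\le C\Lambda\sqrt\tau+\eta$. Compare $f(v)$
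with $f(\bE[v|\cG_s])$ and use the inequalities of Jensen and Minkowski. This gives
\[
\eta(t)\le C\int_s^t\bS(t-u)
\big[{\rm sd}(v)+1\wedge{\rm sd}(v)^\alpha+\rho^\nu\big](u)\dd u .
\]
By \eqref{eq:gron}, $\eta$ is bounded. So the essential supremum $K$ of
$\eta/(\Lambda\sqrt\tau)$ over $\Omega\times[s,s+\tau]\times\cO$ is finite. By
\eqref{eq:S4},
\begin{equation}\label{eq:eta}
\eta\le C\tau\big[(1+K)\Lambda\sqrt\tau+(1+K)^\alpha(\Lambda\sqrt\tau)^\alpha
+\Lambda\big].
\end{equation}
Since $\Lambda\sqrt\tau\ge\tau^{(1+\nu\delta)/2}$, we have
$\tau(\Lambda\sqrt\tau)^{\alpha-1}\le\tau^\ep$. Therefore $K\le C\tau^\ep(1+K)$, and
there is $\tau_*>0$, independent of $c_*$, such that $K\le1$ for $\tau\le\tau_*$.
Now take $\tau=\tau_j$ and $s=r-\tau_j$ in \eqref{eq:eta}. At $(r,y)$ we have
$\Lambda\sqrt\tau\le2\varsigma_j$, and \eqref{eq:h} concludes the proof.
\end{proof}

Fix such a point $(r,y)$. Let $X$ be the value there of a solution, or of a convex
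combination of two solutions, and put $M_j=\bE_jX$. Then
\[
M_{j+1}=M_j+\xi_j+\eta_j,\qquad
\xi_j=a\int_{r-\tau_j}^{r-\tau_{j+1}}[S(r-s)\sigma](y)\dd\beta(s).
\]
The variable $\xi_j$ is centred Gaussian and independent of $\cG_{r-\tau_j}$. By
Lemmas \ref{lem:sigma} and \ref{lem:fluct},
\begin{equation}\label{eq:incr}
{\rm Var}\,\xi_j\asymp\varsigma_j^2,\qquad
\bE_j|\eta_j|\le C\varsigma_j\sqrt{\tau_j}(1+h_j)\le C\varsigma_j\sqrt{\tau_j/D},
\end{equation}
and $M_j\to X$ in $L^2(\Omega)$. For a bounded Borel function $F:\R\to\R$ put
$U_j(u)=\bE F(u+\sum_{l\ge j}\xi_l)$. Then $U_j$ is smooth,
$\|U_j'\|_\infty\le C\|F\|_\infty/\varsigma_j$ and $U_j(u)=\bE U_{j+1}(u+\xi_j)$.

The first estimate below is in the spirit of Fournier and Printems \cite{FP}. The
second is a Carleson embedding.

\begin{lem}\label{lem:carl}
For $j\ge j_0$,
\begin{equation}\label{eq:approx}
|\bE_jF(X)-U_j(M_j)|\le C\|F\|_\infty\sqrt{\tau_j/D}.
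\end{equation}
If $Y\in L^2(\Omega)$ and $Y_j^*=\max_{j_0\le l\le j}|\bE_lY|$, then
\begin{equation}\label{eq:carl}
\bE\sum_{j\ge j_0}\varsigma_j^2\,U_j'(M_j)^2\,(Y_j^*)^2\le C\|F\|_\infty^2\|Y\|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $|F|\le1$. By \eqref{eq:incr},
\begin{equation}\label{eq:step}
\bE_l|U_{l+1}(M_{l+1})-U_{l+1}(M_l+\xi_l)|\le C\sqrt{\tau_l/D}.
\end{equation}
For continuous $F$ we have $U_l(M_l)\to F(X)$ in $L^1(\Omega)$, and
\eqref{eq:approx} follows by telescoping. The resulting bound is preserved under
pointwise limits of functions with $|F|\le1$, so it extends to Borel $F$.

Gaussian integration by parts gives
$\bE_j[\xi_jU_{j+1}(M_j+\xi_j)]={\rm Var}(\xi_j)U_j'(M_j)$. By the Cauchy--Schwarz
inequality, the conditional variance of $U_{j+1}(M_j+\xi_j)$ is at least
${\rm Var}(\xi_j)U_j'(M_j)^2$. Together with \eqref{eq:step} this yields
\[
c\,\varsigma_j^2U_j'(M_j)^2\le\bE_j[U_{j+1}(M_{j+1})^2]-U_j(M_j)^2+C\sqrt{\tau_j/D}.
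\]
Hence $\bE_l\sum_{j\ge l}\varsigma_j^2U_j'(M_j)^2\le C$ for every $l\ge j_0$. Write
$(Y_j^*)^2$ as the sum of its nonnegative adapted increments and exchange the sums.
The left side of \eqref{eq:carl} is then at most $C\bE\sup_j(Y_j^*)^2$, and Doob's
inequality applies.
\end{proof}

\subsection{The difference of two solutions}
Let $v,\tilde v$ be solutions with drifts $f,\tilde f$, and let $w=v-\tilde v$. For
an integer $N\ge1$ define the following deterministic functions of $(r,y)$:
\begin{gather*}
V=N+D^{\ep-1},\qquad m=\|w\|_2+2^{-N/2},\\
\Xi=\max_{j_0\le j<N}\tau_j^{-1/2}\|w-\bE_jw\|_2,\qquad
\cE=\|(f-\tilde f)(r,y,\tilde v(r,y))\|_2 .
\end{gather*}
An empty maximum is $0$. Put
\[
\cR_{s,t}=\int_s^t\bS(t-r)\big[Vm+V^{1/2}\Xi+\cE\big](r)\dd r
+\Big(\int_s^t\bS(t-r)\big[Vm^2\big](r)\dd r\Big)^{1/2}.
\]

\begin{lem}\label{lem:key}
For $0\le s<t\le T$ and almost every $x$, with $C$ independent of $N$,
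\[
\|w(t,x)\|_2\le C\cR_{0,t}(x),\qquad
\|w(t,x)-\bE[w(t,x)|\cG_s]\|_2\le C\cR_{s,t}(x).
\]
\end{lem}

\begin{proof}
It suffices to bound $\int_s^tS(t-r)[f(v)-\tilde f(\tilde v)](r)\dd r$ in
$L^2(\Omega)$ by $C\cR_{s,t}$, pointwise in $x$. The terms $f_0(v)-f_0(\tilde v)$ and
$(f-\tilde f)(\tilde v)$ have norms at most $Lm$ and $\cE$. It remains to treat
$g=f_i(v)-f_i(\tilde v)$ for $i=1,2$.

\emph{Step 1: decomposition.} Fix $(r,y)$ and take $F=f_i(r,y,\cdot)$. The usual
estimates for Gaussian smoothing and \eqref{eq:h} give
\begin{equation}\label{eq:U}
\sqrt{\tau_j}\big(\|U_j'\|_\infty+\varsigma_j\|U_j''\|_\infty\big)\le
\begin{cases}Ch_j,&i=1,\\ C,&i=2.\end{cases}
\end{equation}
Put $w_j=\bE_jw$, $M_j^\vartheta=\bE_j(\tilde v+\vartheta w)$ for
$\vartheta\in[0,1]$, and
\[
G_j=U_j(M_j^1)-U_j(M_j^0)=w_j\int_0^1U_j'(M_j^\vartheta)\dd\vartheta .
\]
For $i=2$ we have $\|F\|_\infty\le L\rho^\nu$, so that \eqref{eq:carl} reads
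\begin{equation}\label{eq:carl2}
\bE\sum_{j\ge j_0}\tau_jU_j'(M_j^\vartheta)^2(Y_j^*)^2\le C\|Y\|_2^2 .
\end{equation}
If $j_0\le N$, set $d_j=G_{j+1}-\bE_jG_{j+1}$ for $j_0\le j<N$, $d_N=g-\bE_Ng$, and
\[
b=G_{j_0}+\sum_{j=j_0}^{N-1}(\bE_jG_{j+1}-G_j)+(\bE_Ng-G_N).
\]
If $j_0>N$, set $b=g$. All $d_j$ not yet defined are $0$. In both cases
$g=b+\sum_{j=0}^Nd_j$.

\emph{Step 2: the term $b$.} We claim that
\begin{equation}\label{eq:b}
\|b\|_2\le C(Vm+V^{1/2}\Xi).
\end{equation}
Since $\ep\le1/2$, we have $\sqrt{\tau_N/D}\le Vm$. If $j_0>N$, then
$|g|\le2L\max(1,\rho^\nu)\le C\sqrt{\tau_N/D}$ and \eqref{eq:b} holds. Let
$j_0\le N$. By \eqref{eq:approx}, $|\bE_Ng-G_N|\le CVm$. By \eqref{eq:U} and
$\tau_{j_0}\asymp D$, $\|G_{j_0}\|_2\le CD^{\ep-1}m$. Next,
$\bE_jG_{j+1}-G_j=a_j+a_j'$, where
\begin{align*}
a_j&=w_j\int_0^1\bE_j\big[U_{j+1}'(M_{j+1}^\vartheta)
-U_{j+1}'(M_j^\vartheta+\xi_j)\big]\dd\vartheta,\\
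a_j'&=\int_0^1\bE_j\big[(w_{j+1}-w_j)\,U_{j+1}'(M_{j+1}^\vartheta)\big]\dd\vartheta .
\end{align*}
In the rest of this step, sums run over $j_0\le j<N$. By \eqref{eq:incr} and
\eqref{eq:U}, $|a_j|\le C(1+h_j)^2|w_j|$. So $\sum\|a_j\|_2\le CVm$ by \eqref{eq:h}.

For $a_j'$ we use $\|w_{j+1}-w_j\|_2\le\sqrt{\tau_j}\,\Xi$. If $i=1$, then
$\sum\|a_j'\|_2\le C\Xi\sum h_j\le CV^{1/2}\Xi$. If $i=2$, we argue by duality. Let
$\|Y\|_2\le1$. Since $a_j'$ is $\cG_{r-\tau_j}$-measurable,
$\bE[Ya_j']=\bE[(\bE_jY)a_j']$. The Cauchy--Schwarz inequality and \eqref{eq:carl2}
then give
\begin{align*}
\Big|\bE\Big[Y\sum a_j'\Big]\Big|
&\le\int_0^1\sum\bE\big[Y_{j+1}^*\,|w_{j+1}-w_j|\,
|U_{j+1}'(M_{j+1}^\vartheta)|\big]\dd\vartheta\\
&\le C\Big(\sum\tau_j^{-1}\|w_{j+1}-w_j\|_2^2\Big)^{1/2}\le C\sqrt N\,\Xi .
\end{align*}
This proves \eqref{eq:b}. By Minkowski's inequality, the contribution of $b$ is
bounded by a multiple of the first term of $\cR_{s,t}$.

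\emph{Step 3: the terms $d_j$.} The variable $J(r)=[S(t-r)d_j(r)](x)$ is
$\cG_r$-measurable and has conditional mean zero given $\cG_{r-\tau_j}$ (it vanishes
for $r<\tau_j$). So $J(r)$ and $J(r')$ are orthogonal when $|r-r'|>\tau_j$. By
\eqref{eq:S1}, $J(r)^2\le C\bS(t-r)[d_j(r)^2](x)$. Hence
\begin{equation}\label{eq:orth}
\Big\|\int_s^tJ(r)\dd r\Big\|_2^2\le2\tau_j\int_s^t\|J(r)\|_2^2\dd r
\le C\int_s^t\bS(t-r)\big[\tau_j\|d_j(r)\|_2^2\big](x)\dd r .
\end{equation}
We have $\tau_N\|d_N\|_2^2\le C\tau_N\le Cm^2$, and $\|d_j\|_2\le\|G_{j+1}\|_2$ for
$j_0\le j<N$. If $i=1$, \eqref{eq:U} gives $\tau_j\|d_j\|_2^2\le C\tau_j^\ep Vm^2$
for $j<N$, and we sum the square roots of \eqref{eq:orth} as a geometric series. If
$i=2$, \eqref{eq:carl2} with $Y=w$ gives $\sum_{j<N}\tau_j\|d_j\|_2^2\le Cm^2$. We
then sum the square roots by the Cauchy--Schwarz inequality and use $N\le V$. In both
cases the result is at most a multiple of the second term of $\cR_{s,t}$.
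\end{proof}

\begin{prop}\label{prop:stab}
Let $(v^n,\tilde v^n)$ be a sequence of pairs of solutions whose errors $\cE_n$ tend
to $0$ almost everywhere. Then $v^n-\tilde v^n\to0$ in
$L^2(\Omega\times(0,T)\times\cO)$.
\end{prop}

\begin{proof}
Put $z=\limsup_n\|v^n-\tilde v^n\|_2$. By \eqref{eq:apriori} it suffices to show that
$z=0$ almost everywhere. Fix $N$, and now write $m=z+2^{-N/2}$ and
$\Xi=\limsup_n\Xi_n$.

We have $D(r,y)^{\ep-1}\le C(r^{\ep-1}+\rho(y)^{-2(1-\ep)/\delta})$ and
$\int_{t-\tau}^tr^{\ep-1}\dd r\le C\tau t^{\ep-1}$. So \eqref{eq:S1} and
\eqref{eq:S3} give, for $\tau\le t$,
\begin{equation}\label{eq:kato}
\int_{t-\tau}^t[\bS(t-r)V(r)](x)\dd r\le
C\min\{\tau V(t,x),\ N\tau+\tau^\ep\}.
\end{equation}
Writing $e^{-\lambda u}=\int_u^\infty\lambda e^{-\lambda\tau}\dd\tau$, we deduce that
for $\lambda\ge N$
\begin{equation}\label{eq:kato2}
\int_0^te^{-\lambda(t-r)}\bS(t-r)V(r)\dd r\le C\kappa,\qquad
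\kappa:=N/\lambda+\lambda^{-\ep}\le2 .
\end{equation}
The functions $m_n,\Xi_n,\cE_n$ are bounded uniformly in $n$. By \eqref{eq:kato} we
may use the reverse Fatou lemma in Lemma \ref{lem:key}. We obtain
\begin{equation}\label{eq:closed}
m(t)\le2^{-N/2}+C\cR_{0,t},\qquad
\Xi(t)\le C\max_{j_0\le j<N}\tau_j^{-1/2}\cR_{t-\tau_j,t},
\end{equation}
where $\cR$ is formed with the present $m,\Xi$ and with $\cE=0$.

Suppose that $z=0$ on $(0,t_*)\times\cO$, which is trivially so for $t_*=0$. On this
set $m=2^{-N/2}$ and $\Xi=0$. Let $\cN_1$ and $\cN_2$ be the essential suprema over
$(t_*,T)\times\cO$ of $e^{-\lambda(t-t_*)}m$ and $e^{-\lambda(t-t_*)}V^{-1/2}\Xi$.
Both are finite. By \eqref{eq:kato}, the times $r<t_*$ contribute at most
$CN2^{-N/2}$ to $\cR_{0,t}$ and to $(\tau_jV)^{-1/2}\cR_{t-\tau_j,t}$. The times
$r>t_*$ contribute to $e^{-\lambda(t-t_*)}\cR_{s,t}$ at most
\[
K(\cN_1+\cN_2)+K^{1/2}\cN_1,\qquad
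K=\int_s^te^{-\lambda(t-r)}\bS(t-r)V(r)\dd r .
\]
By \eqref{eq:kato} and \eqref{eq:kato2}, $K\le C\min\{\kappa,(t-s)V(t,x)\}$. Thus
\eqref{eq:closed} implies
\begin{align*}
\cN_1&\le C\kappa^{1/2}(\cN_1+\cN_2)+CN2^{-N/2},\\
\cN_2&\le C\kappa^{1/2}(\cN_1+\cN_2)+C\cN_1+CN2^{-N/2}.
\end{align*}
Take $\lambda=C_1N$ with $C_1$ large and independent of $N$ and $t_*$. Then $\kappa$
is small and $\cN_1\le CN2^{-N/2}$. Hence
\[
z(t,x)\le CN2^{-N/2}e^{C_1N(t-t_*)},\qquad t>t_* .
\]
Letting $N\to\infty$ gives $z=0$ for $t<t_*+(\log2)/(2C_1)$. Finitely many such
steps cover $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Uniqueness follows from Proposition \ref{prop:stab}, applied to a constant sequence
with $\cE=0$, and from \eqref{eq:mild}.

For existence, let $f^n$ be obtained from $f$ by mollifying $f_1$ and $f_2$ in $u$ at
scale $1/n$. These drifts are Lipschitz and satisfy Hypothesis \ref{hp:f} with the
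same data. Let $v^n$, $n\ge1$, be their strong solutions. For almost every $(r,y)$
the variables $X=v^n(r,y)$ are tight, by \eqref{eq:apriori}. By \eqref{eq:approx}
they satisfy
\begin{equation}\label{eq:ac}
\PP(X\in B)\le C\sqrt{\tau_j/D}+C|B|/\varsigma_j,\qquad j\ge j_0,\quad
B\subset\R\text{ Borel}.
\end{equation}
The functions $(f^l-f)(r,y,\cdot)$ are uniformly bounded and tend to $0$ in
$L^1_{loc}(\R)$. Hence tightness and \eqref{eq:ac} give
\begin{equation}\label{eq:unif}
\lim_{l\to\infty}\sup_n\|(f^l-f)(r,y,v^n(r,y))\|_2=0 .
\end{equation}
So Proposition \ref{prop:stab} applies to any two subsequences of $(v^n)$. Therefore
$(v^n)$ is a Cauchy sequence in $L^2(\Omega\times(0,T)\times\cO)$. Let $v$ be its
limit.

For almost every $(r,y)$, inequality \eqref{eq:ac} passes to $X=v(r,y)$, first for
open $B$ and then for Borel $B$. Thus \eqref{eq:unif} also holds with $v$ in place of
$v^n$. Write
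\[
f^n(v^n)-f(v)=(f^n-f^l)(v^n)+\big(f^l(v^n)-f^l(v)\big)+(f^l-f)(v),
\]
and let first $n$ and then $l$ tend to infinity. We find that $f^n(v^n)\to f(v)$ in
$L^2(\Omega\times(0,T)\times\cO)$. Hence the right side of \eqref{eq:mild} defines a
version of $v$ which is a strong solution. The construction is the same on every
basis, so the law of $(W,v)$ does not depend on the basis.
\end{proof}

\section{Optimality of the threshold}\label{sec:sharp}

\begin{thm}\label{thm:sharp}
Let $1<\delta\le2$ and $0<\alpha<(\delta-1)/(\delta+1)$. Let $\cO=(0,\pi)$,
$k(t)=t^{\delta-1}/\Gamma(\delta)$ and $v_0=0$. There is a bounded Borel function
$f(t,x,u)$, $\alpha$-H\"older in $u$ uniformly in $(t,x)$, with the following
property. Whenever $Qe_i=\lambda_ie_i$ and $\sum_ii^3\sqrt{\lambda_i}<\infty$,
equation \eqref{eq:main} has two strong solutions with mutually singular laws.
\end{thm}

These kernels satisfy Hypothesis \ref{hp:kernel}. If $\lambda_1>0$, Hypothesis
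\ref{hp:noise} holds with $\nu=1$. The operator $Q$ may be injective.

\begin{proof}
Put $\theta=\delta/2$ and $p=1/(1-\alpha)$. Then $\alpha p=p-1$ and
$0<p-\theta<1/2$. Define
\[
g(t,x)=(xt^{p-\theta})^\alpha\,(1-4xt^{-\theta})_+ .
\]

\emph{Step 1.} We show that there are $c_0>0$ and $t_1\in(0,1\wedge T]$ such that
\begin{equation}\label{eq:lower}
(S*g)(t,x)\ge\Lambda(t,x):=c_0xt^{p-\theta}\qquad\text{for }t\le t_1,\ x\le t^\theta/4 .
\end{equation}
Direct differentiation gives $\alpha(p-\theta)g/t\le\partial_tg\le Ct^{p-2}$. Let
$G=\partial_tg$ if $\delta=2$, and $G=\frac{t^{1-\delta}}{\Gamma(2-\delta)}*\partial_tg$
otherwise. Put $G=0$ for $t\le0$. Then $\hat G=\lambda^{\delta-1}\hat g$, the function
$G(t,\cdot)$ vanishes for $x>t^\theta/4$, and
\[
ct^{1-\delta}g\le G\le Ct^{p-\delta}.
\]
Let $\Sin(u)=A^{-1/2}\sin(uA^{1/2})$. On an auxiliary space let $(\Sigma_u)$ be the
subordinator with $\bE e^{-\lambda\Sigma_u}=e^{-u\lambda^\theta}$; for $\theta=1$
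this means $\Sigma_u=u$. Since
$\hat S=\lambda^{\delta-1}\int_0^\infty e^{-u\lambda^\theta}\Sin(u)\dd u$, we have the
subordination formula (compare \cite[Section 4]{Pr})
\[
(S*g)(t,x)=\frac12\int_0^\infty\bE\int_{|x-u|}^{x+u}G^o(t-\Sigma_u,y)\dd y\dd u ,
\]
where $G^o$ is the odd $2\pi$-periodic extension of $G$ in space.

Let $t\le1$ and $x\le t^\theta/4$. For $u\le\pi$ the integrand is nonnegative.
Restrict it to
\[
t^\theta/32\le y\le t^\theta/16,\qquad |x-y|\le u\le x+y,\qquad \Sigma_u\le t/2 .
\]
There $G\ge ct^{p-\delta}$. For each $y$ the interval of $u$ has length at least
$x/4$, and by scaling $\PP(\Sigma_u\le t/2)\ge\PP(\Sigma_{1/2}\le1/2)>0$. So the range
$u\le\pi$ contributes at least $cxt^{p-\theta}$. Again by scaling, the range $u>\pi$
contributes in absolute value at most
\[
Cxt^{p-\theta}\int_{\pi t^{-\theta}}^\infty
\bE\big[(1-\Sigma_u)^{p-\delta}\mathbf 1_{\{\Sigma_u<1\}}\big]\dd u .
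\]
The integral over all $u>0$ equals
$\Gamma(\theta)^{-1}\int_0^1(1-s)^{p-\delta}s^{\theta-1}\dd s$, which is finite since
$p-\delta>-1$. Its tail therefore tends to $0$ with $t$, and \eqref{eq:lower} follows.

\emph{Step 2.} Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $0$ up to $1/3$ and to $1$
from $2/3$ on. Set $f(0,x,u)=0$ and, for $t>0$,
\[
f(t,x,u)=g(t,x)\,\chi\big(u/\Lambda(t,x)\big).
\]
Since $g\le C\Lambda^\alpha$, this function is bounded and uniformly
$\alpha$-H\"older in $u$.

We have $|e_i(x)|\le ix$ and $|s_i'|=i^2|k'*s_i|\le Ci^2$. Integration by parts in
each mode gives
\[
|W_S(t,x)|\le xB_t,\qquad
B_t=C\sum_ii^3\sqrt{\lambda_i}\,\max_{s\le t}|\langle W(s),e_i\rangle| .
\]
The process $B$ is continuous and adapted, and $\bE\sup_{t\le T}t^{-b}B_t<\infty$ for
$0<b<1/2$. As $p-\theta<1/2$, the stopping time
$\tau=t_1\wedge\inf\{t>0:B_t>c_0t^{p-\theta}/3\}$ is almost surely positive. For
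$t\le\tau$ and $x\le t^\theta/4$,
\begin{equation}\label{eq:sep}
W_S\le\Lambda/3,\qquad W_S+S*g\ge2\Lambda/3 .
\end{equation}
Hence $f(W_S)=0$ and $f(W_S+S*g)=g$ for $t\le\tau$. So both $W_S$ and $W_S+S*g$ solve
\eqref{eq:mild} up to time $\tau$.

To extend them, consider for $\iota\in\{0,1\}$ the equation
\[
\psi=S*\big(\iota g\mathbf 1_{\{t\le\tau\}}+f(W_S+\psi)\mathbf 1_{\{t>\tau\}}\big).
\]
For $t>\tau$ the Lipschitz constant of $f(t,x,\cdot)$ is at most
$C(\tau)\rho(x)^{\alpha-1}$. By \eqref{eq:S3}, the right side is pathwise a
contraction in $L^\infty((0,T)\times\cO)$ with weight $e^{-\lambda t}$, for large
random $\lambda$. The Picard iterates are adapted to $W$. We obtain two strong
solutions on $[0,T]$, and \eqref{eq:sep} shows that their laws are mutually singular.
\end{proof}

\section{Synthesis of the optimal control}\label{sec:cont}

We keep the assumptions of Theorem \ref{thm:main}, and let $\cU$ be a compact metric
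space.

\begin{rem}
Let a control with values in $\cU$ enter \eqref{eq:main} through an additional Borel
source $r(t,x,v,\gamma)$ with $|r|\le L\rho^\nu$. Then every Borel local feedback
$\gamma=\Gamma(t,x,v(t,x))$ produces a closed loop equation with a unique strong
solution, because the new term can be included in $f_2$. This covers thermostats
acting on a compact subset of $\cO$. The source need not lie in the range of
$\sqrt Q$.
\end{rem}

Finally we consider controls entering with the noise, as in \cite[Section 6]{CM}. Thus
${\rm d}W$ is replaced in \eqref{eq:mild} by $R(t,v(t),\gamma(t))\dd t+{\rm d}W$, and
the cost is
\[
J=\bE\int_0^T\ell(t,v(t),\gamma(t))\dd t+\bE\,\ell_T(v(T)).
\]
We assume that $R:[0,T]\times H\times\cU\to H$ is bounded and Borel, that $\ell$ and
$\ell_T$ are Borel and bounded in absolute value by a polynomial in $\|v\|_H$, and
that $R$ and $\ell$ are continuous in $\gamma$. The Hamiltonian
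\[
\Psi(t,u,z)=\min_{\gamma\in\cU}\{\ell(t,u,\gamma)+\langle z,R(t,u,\gamma)\rangle\}
\]
is then Lipschitz in $z$ and has a Borel minimizer $\Gamma(t,u,z)$. An
\emph{admissible control system} consists of a stochastic basis, a Wiener process $W$,
a progressively measurable control $\gamma$ and a mild solution $v$ of the controlled
equation. By Girsanov's theorem, $\tilde W=W+\int_0^\cdot R\dd t$ is a Wiener process
under an equivalent measure $\tilde\PP$. Given Theorem \ref{thm:main}, the next result
follows by the standard argument of \cite{FT}.

\begin{prop}
In every admissible control system, the backward equation
\[
Y(t)=\ell_T(v(T))+\int_t^T\Psi(s,v(s),\zeta(s))\dd s
-\int_t^T\langle\zeta(s),{\rm d}\tilde W(s)\rangle
\]
has a unique $\tilde\PP$-square integrable solution adapted to $\tilde W$, and the
number $Y(0)$ does not depend on the system. We have $J\ge Y(0)$, with equality if and
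only if $\gamma(t)$ attains the minimum in $\Psi(t,v(t),\zeta(t))$ almost everywhere.
There is an optimal system, with $\gamma(t)=\Gamma(t,v(t),\zeta(t))$.
\end{prop}

\begin{proof}
Under $\tilde\PP$, $v$ solves \eqref{eq:main} with noise $\tilde W$. By Theorem
\ref{thm:main}, it is adapted to $\tilde W$, it has all moments, and the law of
$(\tilde W,v)$ is fixed. A backward equation with square integrable data and Lipschitz
generator has a unique square integrable solution, and $Y(0)$ is determined by this
law \cite{FT}. Since ${\rm d}\PP/{\rm d}\tilde\PP\in L^2(\tilde\PP)$, the variable
$(\int_0^T\|\zeta\|_H^2\dd t)^{1/2}$ is $\PP$-integrable. Taking expectations under
$\PP$ therefore gives
\[
J=Y(0)+\bE\int_0^T\big[\ell(t,v,\gamma)+\langle\zeta,R(t,v,\gamma)\rangle
-\Psi(t,v,\zeta)\big]\dd t ,
\]
where the integrand is nonnegative. To obtain an optimal system, start from a Wiener
process $\tilde W$ and the corresponding $v$ and $\zeta$. Set
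$\gamma=\Gamma(t,v,\zeta)$ and change the measure so that
$\tilde W-\int_0^\cdot R\dd t$ is a Wiener process.
\end{proof}

No differentiability of $f$, $\ell_T$ or $\Psi$ is used here. Accordingly, we do not
identify $\zeta$ with a gradient of the value function.

\end{document}
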